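# A Short Proof of Global Convergence for a Modified Dai-Liao Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Lu, and Wei (2013) proved that their modified Dai-Liao conjugate gradient method satisfies $\liminf_{k\to\infty}\|g_k\|=0$ when the initial level set is bounded, the gradient is Lipschitz continuous near it, and the steps obey the strong Wolfe-Powell conditions with $\sigma<1/3$. This paper gives a short, self-contained proof under the same assumptions on the objective, valid for every $\sigma<1$. The usual analysis over blocks of iterations is replaced by a one-step inequality for a single potential function.

## 1. Introduction

Conjugate gradient (CG) methods store only a few vectors, which makes them a common choice for the problem

$$\min\{f(x)\mid x\in R^n\}\tag{1}$$

when $n$ is large. Throughout, $f:R^n\to R$ is continuously differentiable with gradient $g$, and $\|\cdot\|$ is the Euclidean norm. With $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$, the iteration reads

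$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k,\tag{2}$$

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2).\tag{3}$$

We take step lengths $\alpha_k>0$ satisfying the strong Wolfe-Powell (SWP) conditions

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k,\tag{4}$$

$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k,\tag{5}$$

where $0<\delta<\sigma<1$. Global convergence means that either some $g_k$ vanishes or $\liminf_{k\to\infty}\|g_k\|=0$.

Powell [1] showed that the Polak-Ribière and Hestenes-Stiefel (HS) methods can fail to converge on nonconvex functions. Gilbert and Nocedal [2] recovered convergence, given sufficient descent, by truncating $\beta_k$ at zero. Dai and Liao [3] extended that analysis to parameters with an additional term of either sign. Yao, Lu, and Wei [4] then introduced a modified Dai-Liao (MDL) method whose directions have sufficient descent automatically. Their main result [4, Theorem 8] is its global convergence under Assumption A below and SWP with $\sigma<1/3$.

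We reprove this theorem, for all $\sigma<1$, without using any earlier convergence result. Section 2 reviews the existing arguments, explains the new one, and states the method. Section 3 contains the proof, and Section 4 concludes.

## 2. Motivations and the MDL Method

### 2.1. Earlier Proofs

The proof in [4] follows the scheme of [2, 3], which is also used in later work such as [5]. Write $u_k=d_k/\|d_k\|$, and suppose that the gradients stay away from zero. Once sufficient descent is known, the scheme has four stages.

1. Zoutendijk's condition [6] gives $\sum\|d_k\|^{-2}<\infty$, and from this one derives $\sum\|u_k-u_{k-1}\|^2<\infty$.
2. One verifies property $(*)$ of [2]: the parameter $\beta_k$ is bounded, and it is small after a short step.
3. Estimates for products of the $\beta_k$ show that, for every block length, there are arbitrarily late blocks in which most steps are long. For this stage, [4] refers to [3, Lemma 3.5].
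4. For a suitable block length, these long and nearly parallel steps carry the iterates out of the level set.

The shortest variant known to us is the one Hager and Zhang gave for their own method [7, Theorem 3.2]. It keeps the first stage and bounds the total step length in each late block. It then unrolls the recursion for $\|d_k\|^2$ and estimates the resulting products, block by block, with the arithmetic-geometric mean inequality.

### 2.2. Motivations

We keep two observations of Gilbert and Nocedal: a very long direction turns only slightly, and a short step produces a small parameter. We also keep Dai and Liao's splitting of $\beta_k$ into a nonnegative part and a remainder.

The new ingredient, which to our knowledge has not been used before, is the potential

$$\Phi_k=\ln\|d_k\|-C\,u_k^Tx_k.\tag{6}$$

When the directions are long, a short step lowers the first term, and a long step lowers the second. For a suitable constant $C$, the single inequality $\ln b\le b-1$ covers both cases. Thus only two consecutive iterations are ever compared.

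### 2.3. The MDL Method

Fix $t\ge0$. Following the modification of Wei, Yao, and Liu [8], put

$$y_{k-1}^*=g_k-\frac{\|g_k\|}{\|g_{k-1}\|}\,g_{k-1}.$$

The parameter proposed in [4] is

$$\beta_k^{\mathrm{MDL}}=\frac{g_k^Ty_{k-1}^*}{d_{k-1}^Ty_{k-1}}-t\,\frac{g_k^Ts_{k-1}}{d_{k-1}^Ty_{k-1}}.\tag{7}$$

**Algorithm 1** (MDL). Choose $x_1\in R^n$. For $k=1,2,\dots$, do the following.

*Step 1.* Terminate if $g_k=0$.

*Step 2.* Form $d_k$ from (3) with $\beta_k=\beta_k^{\mathrm{MDL}}$.

*Step 3.* Take any $\alpha_k>0$ satisfying (4) and (5), and obtain $x_{k+1}$ from (2).

Let $\theta_k$ be the angle between $g_k$ and $g_{k-1}$, and define

$$b_k=\frac{g_k^Ty_{k-1}^*}{d_{k-1}^Ty_{k-1}}=\frac{\|g_k\|^2(1-\cos\theta_k)}{d_{k-1}^Ty_{k-1}},\qquad r_k=\frac{g_k^Td_{k-1}}{d_{k-1}^Ty_{k-1}}.\tag{8}$$

Since $s_{k-1}=\alpha_{k-1}d_{k-1}$, the direction in Step 2 is

$$d_k=b_kd_{k-1}-g_k-t\,r_ks_{k-1}\qquad(k\ge2).\tag{9}$$

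The hypotheses on $f$ are those of [4].

**Assumption A.** (i) For some $B>0$, every point of $\Gamma=\{x: f(x)\le f(x_1)\}$ satisfies $\|x\|\le B$.

(ii) For some $L>0$, we have $\|g(x)-g(z)\|\le L\|x-z\|$ for all $x,z$ in a neighborhood of $\Gamma$.

By (i), $\Gamma$ is compact. Hence $f$ is bounded below, and $\|g\|\le\bar\gamma$ on $\Gamma$ for some $\bar\gamma>0$.

## 3. Convergence Analysis

We begin with sufficient descent. The computation is that of [4, Theorem 5], except that we use the upper bound for $r_k$ rather than a bound for $|r_k|$. This removes the restriction $\sigma<1/3$.

**Theorem 2.** *Let $t\ge0$, $0<\delta<\sigma<1$, and $c=(1-\sigma)/(1+\sigma)$. Every direction generated by Algorithm 1 satisfies*

$$g_k^Td_k\le-c\|g_k\|^2.\tag{10}$$

*Moreover, for $k\ge2$,*

$$d_{k-1}^Ty_{k-1}\ge(1-\sigma)c\|g_{k-1}\|^2>0,\qquad-\frac{\sigma}{1-\sigma}\le r_k\le\frac{\sigma}{1+\sigma}.\tag{11}$$

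*Proof.* Inequality (10) is clear for $k=1$. Suppose it holds at $k-1$, and put $a=-g_{k-1}^Td_{k-1}\ge c\|g_{k-1}\|^2>0$ and $p=g_k^Td_{k-1}$. Then $d_{k-1}^Ty_{k-1}=a+p$ and $r_k=1-a/(a+p)$. By (5) we have $|p|\le\sigma a$, which gives (11). Now (8) and (9) yield

$$g_k^Td_k=-\|g_k\|^2+\|g_k\|^2(1-\cos\theta_k)\,r_k-\frac{t\alpha_{k-1}p^2}{a+p}\le\Big(-1+\frac{2\sigma}{1+\sigma}\Big)\|g_k\|^2,$$

because $0\le1-\cos\theta_k\le2$. This is (10). $\square$

The next lemma replaces the block analysis. It concerns sequences of vectors only and does not involve $f$.

**Lemma 3.** *Let $\{x_k\}$ be a bounded sequence of the form (2), with $\alpha_k>0$. Suppose that there are numbers $b_k$ and constants $C,M>0$ such that, for $k\ge2$,*

$$0\le b_k\le\tfrac12+C\|s_{k-1}\|,\qquad\|d_k-b_kd_{k-1}\|\le M.\tag{12}$$

*Then $\|d_k\|$ does not tend to infinity.*

*Proof.* Suppose that $\|d_k\|\to\infty$. For large $k$, put $u_k=d_k/\|d_k\|$ and $\rho_k=b_k\|d_{k-1}\|/\|d_k\|\ge0$. Then

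$$\|u_k-\rho_ku_{k-1}\|\le M/\|d_k\|\to0.$$

As $u_k$ and $u_{k-1}$ are unit vectors, it follows that $\rho_k\to1$, and hence $u_k-u_{k-1}\to0$. In particular, $b_k>0$ for large $k$. Since $u_{k-1}^Ts_{k-1}=\|s_{k-1}\|$ and $\{x_k\}$ is bounded,

$$u_k^Tx_k-u_{k-1}^Tx_{k-1}=\|s_{k-1}\|+(u_k-u_{k-1})^Tx_k=\|s_{k-1}\|+o(1).$$

Therefore, by $\ln b_k\le b_k-1$ and (12), the potential $\Phi_k=\ln\|d_k\|-Cu_k^Tx_k$ satisfies

$$\Phi_k-\Phi_{k-1}=\ln b_k-\ln\rho_k-C\|s_{k-1}\|+o(1)\le-\tfrac12+o(1).\tag{13}$$

So $\Phi_k$ is eventually decreasing. But $\Phi_k\to+\infty$, because $\|d_k\|\to\infty$ and $u_k^Tx_k$ is bounded. This is a contradiction. $\square$

We can now prove the main theorem. Its case $\sigma<1/3$ is [4, Theorem 8].

**Theorem 4.** *Let Assumption A hold, and let $t\ge0$ and $0<\delta<\sigma<1$. Then Algorithm 1 either terminates at a stationary point or satisfies $\liminf_{k\to\infty}\|g_k\|=0$.*

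*Proof.* Otherwise there is $\gamma>0$ with $\|g_k\|\ge\gamma$ for all $k$. By (4) and (10), the values $f(x_k)$ decrease, so they converge and all $x_k$ lie in $\Gamma$. The same two inequalities give

$$\delta c\gamma^2\alpha_k\le f(x_k)-f(x_{k+1})\to0,$$

so $\alpha_k\to0$. With $m=(1-\sigma)c\gamma^2$, (11) and the Lipschitz condition give

$$m\le d_k^Ty_k\le L\alpha_k\|d_k\|^2.\tag{14}$$

Hence $\|d_k\|\to\infty$.

On the other hand, $\|y_{k-1}^*-y_{k-1}\|=\big|\|g_k\|-\|g_{k-1}\|\big|\le\|y_{k-1}\|$. So (8) and (14) give

$$0\le b_k\le\frac{2\bar\gamma}{m}\|y_{k-1}\|\le\frac{2\bar\gamma L}{m}\|s_{k-1}\|,\tag{15}$$

while (9), (11), and $\|s_{k-1}\|\le2B$ give

$$\|d_k-b_kd_{k-1}\|\le\bar\gamma+\frac{2Bt\sigma}{1-\sigma}.\tag{16}$$

Thus (12) holds, and Lemma 3 contradicts $\|d_k\|\to\infty$. $\square$

The term $\frac12$ in (12) was not needed above. It allows the following two extensions.

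*Remark 5.* Theorem 4 remains true without Assumption A(ii). The Lipschitz condition was used only in (14) and (15), and the uniform continuity of $g$ on $\Gamma$ can replace it in both places.

First, if $\{d_k\}$ had a bounded subsequence, then along it $s_k=\alpha_kd_k\to0$. This would force $y_k\to0$ along it, contradicting $d_k^Ty_k\ge m$. So $\|d_k\|\to\infty$.

Second, the bound $b_k\le2\bar\gamma\|y_{k-1}\|/m$ shows that $b_k\le4\bar\gamma^2/m$ for all $k\ge2$. It also provides $\lambda>0$ such that $b_k\le\frac12$ whenever $\|s_{k-1}\|\le\lambda$. Hence (12) holds with $C=4\bar\gamma^2/(m\lambda)$.

*Remark 6.* Under Assumption A and SWP, the proof of Theorem 4 also applies to the methods of [2, 3], provided that (10) is assumed for some $c>0$. Only the verification of (12) changes.

For the Dai-Liao method, (9) holds with $b_k=\max\{g_k^Ty_{k-1}/d_{k-1}^Ty_{k-1},0\}$, so (15) and (16) remain valid.

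For a method with $\beta_k\ge0$ and property $(*)$, take $b_k=\beta_k$, so that $d_k-b_kd_{k-1}=-g_k$. When $\gamma\le\|g_k\|\le\bar\gamma$, property $(*)$ supplies $b>1$ and $\lambda>0$ such that $\beta_k\le b$ always, and $\beta_k\le1/(2b)$ if $\|s_{k-1}\|\le\lambda$. This gives (12) with $C=b/\lambda$.

## 4. Conclusions

The global convergence of the MDL method follows from a descent estimate and the one-step inequality (13). In comparison with the earlier arguments, we have the following.

(a) Compared with [4] and the scheme of [2, 3], the proof needs no summability of $\|d_k\|^{-2}$ or $\|u_k-u_{k-1}\|^2$, no counting of long steps, and no external lemma.

(b) Compared with [7], it needs neither of those summability statements, no block length, no unrolled recursion, and no estimate of products.

(c) The theorem of [4] is obtained in full. Under SWP, it extends to every $\sigma<1$ and to every continuously differentiable objective with a bounded initial level set.
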